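# Policy selection in near-continuous time when the state is hidden

Claude

*Autonomous unpublished manuscript*

## Abstract

Croissant, Abeille and Bouchard study Reinforcement Learning for a jump process on $\mathbb R^d$ which is controlled at frequency $\varepsilon^{-1}$. Their agent sees the state and knows a class of models containing the truth. We ask what the frequency costs an agent which has neither advantage, and which must find the best of $M$ given policies along a single trajectory. Existing bounds for this task are either linear in $M$ or blow up as $\varepsilon\downarrow0$. We show that a time $\eta^{-4-o(1)}\log M$ suffices to evaluate all the policies to precision $\eta$, uniformly in $\varepsilon$. The exponent does not depend on the dimension, the mixing rate or the strength of the control. Policies, rewards and observations need only be measurable. The exponent $4$ is optimal: for $\varepsilon\le\eta^2$, the minimax selection time is $\eta^{-2}\min(M,\eta^{-2})$ up to a factor $\eta^{-o(1)}\log M$. The same construction shows that hiding one coordinate of the state can force a regret of order $T^{3/4}$, up to a logarithm. Our algorithm superposes random pulses of all durations, and then extrapolates a meromorphic function whose variable records these durations.

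## 1 Introduction

In the near-continuous time model of Croissant, Abeille and Bouchard [1], an agent acts $\varepsilon^{-1}$ times per unit of time, and each action displaces the state by $\mathcal O(\varepsilon)$. The statistical term of their regret bound is $\tilde{\mathcal O}(\sqrt T)$, and $\varepsilon$ enters it only through the scales at which the model class is measured. Blanchet, Hao and Xu [2] have since obtained logarithmic regret, uniformly in the frequency, for parametric episodic problems. Both works regress the increments of an observed state on a well-specified model.

The operator of a high-frequency system often has much less: some signal about each event, a long list of candidate decision rules, and the rewards. Can the rules still be compared in a time which stays bounded as $\varepsilon\downarrow0$, without trying them one by one?

**Agnostic policy selection.** Playing each of $M$ policies in turn takes a time $\tilde{\mathcal O}(M\eta^{-2})$; see [3] for regret bounds of this type. Importance sampling replaces $M$ by $A^H\log M$, for $A$ actions and horizon $H$ [4]. Here $H$ is at least of order $\varepsilon^{-1}$. Improvements require structure, either on the policies [5] or on the dynamics. The closest result to ours is that of Dann et al. [6], who obtain $\tilde{\mathcal O}(H^{4r}A^{3r}\eta^{-2}\log M)$ episodes for transitions of rank $r$ by extrapolating an autoregression. Our kernels have infinite rank, and any power of $H$ diverges in our regime.

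**Evaluation with a hidden state.** Under mixing and overlap alone, Hu and Wager [7] show that off-policy evaluation has minimax sample size $\eta^{-2-t_0\zeta}$. Here $t_0$ is the mixing time in steps and $\zeta$ bounds the logarithm of the importance weights. With $t_0\asymp\varepsilon^{-1}$, the exponent itself diverges. Another approach expands the value around the behaviour policy [8, 9, 10, 11]. We start from this expansion too, but it need not converge, and under step-by-step randomisation each order multiplies the variance by $\varepsilon^{-1}$.

**Exploring at high frequency.** Independent randomisation of actions is known to degenerate in continuous time [12, 13]. The usual remedies are to hold actions [14], to use switchback experiments [15], or to use coloured noise [16]. Holding an action introduces a bias, since the policy under evaluation may change its recommendation meanwhile.

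We show that the exact price of this bias is to turn $\eta^{-2}$ into $\eta^{-4}$. To our knowledge, this is the first guarantee for arbitrary policies and a hidden state which is both logarithmic in $M$ and uniform in the frequency. Besides the expansion above, we borrow the telescoping over time scales of multilevel Monte Carlo [17], polynomial extrapolation in the intensity of a treatment [18], and the proof of the analytic Fredholm theorem [19, Thm. VI.14]. Our last step is a Padé approximation, which plays the role of the autoregression in [6].

## 2 Setting

We take the model of [1] with a finite action set $\mathbb A$ of size $A\ge2$, and add an observation channel.

**State dynamics.** Interactions are triggered by a Poisson clock of intensity $\varepsilon^{-1}$, with $\varepsilon\in(0,1)$. This clock is independent of everything else. We therefore index by interactions, and count $n$ of them as a time $n\varepsilon$, their mean duration. The state starts at $x_0$ and follows
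$$X_{n+1}=\psi_{\alpha_n}(X_n)+\varepsilon^{1/2}\bar\Sigma\xi_{n+1},\qquad \psi_a(x):=x+\varepsilon\bar\mu(x,a),\tag{1}$$
where the marks $\xi_n$ are i.i.d. $\mathcal N(0,I_d)$. At interaction $n$ the agent receives a fresh observation $O_n\sim\Phi(\cdot|X_n)$, in an arbitrary measurable space. It then chooses $\alpha_n\in\mathbb A$ and observes the reward $\varepsilon\bar r(X_n,\alpha_n)$. The system is never reset. In [1], $O_n=X_n$.

**Policy selection problem.** A policy $\pi$ is a measurable map from observations to actions; randomisation can be included in $O_n$. We write
$$\pi(a|x):=\Phi(\{\pi=a\}|x),\qquad r^\pi:=\sum_a\pi(a|\cdot)\,\bar r(\cdot,a),$$
and $\rho^\pi$ for the long-run average reward of $\pi$ per unit of time. The agent knows $\varepsilon$, a class $\Pi$ of at most $M$ policies, and the constants in the assumptions below. It does not know $\bar\mu$, $\bar\Sigma$, $\bar r$ or $\Phi$.

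**Definition 2.1.** The *selection time* $T^*(\eta,M,\varepsilon)$ is the least time in which some algorithm returns, for every admissible system and class, a policy $\hat\pi\in\Pi$ such that $\rho^{\hat\pi}\ge\max_\Pi\rho^\pi-\eta$ with probability at least $2/3$. For $T\in\varepsilon\mathbb N$, the *regret* is
$$\mathcal R_T:=T\max_{\pi\in\Pi}\rho^\pi-\sum_{n<T/\varepsilon}\varepsilon\bar r(X_n,\alpha_n).$$

### 2.1 Working Assumptions

**Assumption 1.** The reward is Borel with $|\bar r|\le1$, and each $\bar\mu(\cdot,a)$ is $L_0$-Lipschitz. The quantities $\|x_0\|$, $\|\bar\mu(0,a)\|$, $\|\bar\Sigma\|_{\rm op}$, $\|\bar\Sigma^{-1}\|_{\rm op}$ and $\sup_x\|\bar\mu(x,a)-\bar\mu(x,a')\|$ are at most $L_0$.

**Assumption 2.** There are $\mathfrak c\in(0,1]$ and an $L_0$-Lipschitz function $\mathscr V$, with $\mathscr V(0)=0$ and $\mathscr V(x)\ge\|x\|/L_0$, such that for all $x,x',a$,
$$\mathscr V(\psi_a(x)-\psi_a(x'))\le(1-\varepsilon\mathfrak c)\,\mathscr V(x-x').$$

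Compared with [1], we require finitely many actions, with a bounded effect on the drift. On the other hand, we need no continuity of $\bar r$ and no second derivative of $\mathscr V$.

Throughout, $\gamma\in(0,1/4)$ is an arbitrarily small parameter. The positive constants $c,C$ depend only on $(d,A,L_0,\mathfrak c,\gamma)$, and **never on $\varepsilon$, $\Phi$ or $\Pi$**.

## 3 Main results

Algorithm 1 runs one experiment, whose actions ignore the observations, and evaluates every policy from it. Given an integer $J\ge1$, set
$$\varrho:=2^{1-\gamma},\qquad N:=\lceil C_1J/\varepsilon\rceil,\qquad \bar k:=\lceil C_2J\rceil .$$
The constants $C_1$, $C_2$ and an integer constant $b\ge1$ are fixed in Appendix D.

> **Algorithm 1** (`Pulse-and-Extrapolate`)
>
> **Input:** class $\Pi$, degree $J$, number of blocks $B$.
>
> 1. Play $B$ consecutive blocks, each made of $\lceil2^{(4+3\gamma)J}\rceil$ episodes, using (2).
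> 2. For each block and each $\pi\in\Pi$, average the polynomials $\Xi$ of (4) over the block to get $\hat F$, and compute the estimate (5).
> 3. For each $\pi$, return the median $\hat\rho^\pi$ of its $B$ estimates.

**Exploration.** Let $n_l:=\lceil4^{-l}/\varepsilon\rceil$ for $0\le l\le L$, where $L$ is the first level with $n_L=1$. An episode consists of $N+1$ steps, numbered $0,\dots,N$. Its design is drawn afresh as follows.

- At each level $l$, flag every step independently with probability $1/n_l$.
- Call an interval $I\subset\{0,\dots,N-1\}$ of length $n_l$ a *pulse of level* $l=l(I)$ if its first step is the only one flagged at that level.
- Give each pulse an independent uniform label $a_I\in\mathbb A$.
- Draw an amplitude $\lambda$ from the arcsine law on $[-1,1]$.

Pulses of one level are disjoint. A given interval of length $n_l$ is a pulse of level $l$ with probability $\kappa_l/n_l$, where $\kappa_l:=(1-1/n_l)^{n_l-1}\ge1/e$ and $\kappa_L=1$. At step $n$, action $a$ is played with probability
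$$\frac1A+\lambda\sum_{I\ni n}w_{l(I)}\Big(\mathbf 1\{a=a_I\}-\frac1A\Big),\qquad w_l:=\frac1{A(l+1)(l+2)}.\tag{2}$$
This is a probability vector because $\sum_lw_l\le1/A$. The last action $\alpha_N$ is uniform.

**Learning.** Let $\omega_l(z):=z^{b+l}(1-z)$ for $l<L$, and $\omega_L(z):=z^{b+L}$. For a policy $\pi$ and a pulse $I$ of level $l$, define the polynomials in $z$
$$\chi_I:=\frac{\omega_l(z)}{\kappa_lw_l}\big(A\mathbf 1\{a_I=\pi(O_{\min I})\}-1\big),\qquad H^0_n:=1,\qquad H^k_n:=\sum_{I:\,\max I<n}\chi_IH^{k-1}_{\min I}.\tag{3}$$
Let $T_i$ be the Chebyshev polynomials, and let $t_{i,k}$ be the coefficient of degree $k$ in $T_i$. With $g_k:=t_{0,k}+2\sum_{i=1}^{\bar k}t_{i,k}T_i$, the statistic of an episode is
$$\Xi(z):=A\mathbf 1\{\alpha_N=\pi(O_N)\}\,\bar r(X_N,\alpha_N)\sum_{k=0}^{\bar k}g_k(\lambda)H_N^k.\tag{4}$$

**Extrapolation.** Write $f_j$ for the coefficient of $z^j$ in a power series $f$. Among real polynomials $q$ of degree at most $J$ with $q(1)=1$, we solve the linear programme
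$$\hat q\in\operatorname*{argmin}_q\ \max_{j\le J}\ \varrho^j\max\big(|q_j|,|(q\hat F)_j|\big),\qquad\text{and estimate }\rho^\pi\text{ by }\sum_{j\le J}(\hat q\hat F)_j.\tag{5}$$

**Theorem 3.1.** *Under Assumptions 1 and 2, for all $\varepsilon,\eta,\delta\in(0,1)$, one can choose $J$ and $B$ so that Algorithm 1 stops by time*
$$C\,\eta^{-4-24\gamma}\log(2M/\delta)$$
*and satisfies $\max_{\pi\in\Pi}|\hat\rho^\pi-\rho^\pi|\le\eta$ with probability at least $1-\delta$.*

The exponent cannot be lowered, even for an agent which is given a well-specified model class.

**Theorem 3.2.** *Let $d=4$, $A=2$, $L_0=2$ and $\mathfrak c=1/2$. Each bound below holds in the worst case over a known family of at most $M$ systems, in which a single coordinate is hidden and $\Pi$ contains a policy that is optimal among all controls.*

*(i) If $M\ge4$ and $\eta\le c$, selection requires a time at least*
$$c\,\eta^{-2}\min(M,\eta^{-2},\varepsilon^{-1})/\log(1/\eta).$$

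*(ii) If $\min(M,\sqrt T,\varepsilon^{-1})\ge C$, every algorithm has*
$$\mathbb E\mathcal R_T\ge c\sqrt{T\min(M,\sqrt T,\varepsilon^{-1})/\log T}.$$

*(iii) If $M=4$, $\eta\le c$ and the actions are drawn i.i.d. uniformly, selection requires a time at least $c\,\eta^{-2}\varepsilon^{-1}$.*

**Corollary 3.3.** *Let $d\ge4$, $L_0\ge2$, $\mathfrak c\le1/2$, $M\ge4$, $\eta\le c$ and $\varepsilon\le\eta^2$. Then*
$$\frac{c}{\log(1/\eta)}\ \le\ \frac{T^*(\eta,M,\varepsilon)}{\eta^{-2}\min(M,\eta^{-2})}\ \le\ C\eta^{-24\gamma}\log M .$$
*Moreover, under Assumptions 1 and 2 alone and for $T\ge2$, running Algorithm 1 and then committing gives $\mathbb E\mathcal R_T\le CT^{4/5+\gamma}\log^{1/5}(2M)$.*

Thus, up to about $\eta^{-2}$ policies, nothing is substantially better than trying each in turn. Beyond that number, further policies cost only a logarithm. Part (iii) shows that no estimator can give a frequency-uniform bound from independent uniform actions.

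## 4 Ideas of the Proof

A pulse of duration $\tau$ imitates an instantaneous action with an error $\sqrt\tau$, and measuring its effect has variance $1/\tau$. Taking $\tau=\eta^2$ explains the exponent $4$ for the first term in the expansion of $\rho^\pi$. The work lies in keeping this exponent for the whole expansion, which diverges in general.

### 4.1 Stability

Let $V:=e^{\mathscr V}$, and let $\mathcal B$ be the Banach space of complex Borel functions with $\|f\|_V:=\sup|f|/V<\infty$. Operator norms refer to $\mathcal B$. Let $P^a$ be the kernel of (1) under action $a$, and set
$$P:=\frac1A\sum_aP^a,\qquad D_a:=P^a-P,\qquad P^\pi:=\sum_a\pi(a|\cdot)P^a .$$

**Proposition 4.1.** *Each $P^\pi$, including $P$, has a unique invariant law $m^\pi$, and $m^\pi(V)\le C$. For all $n\ge0$,*
$$\|(P^\pi)^n-m^\pi\|\le Ce^{-cn\varepsilon},\qquad\|D_aP^n\|\le C\sqrt{\frac{\varepsilon}{n+1}}\,e^{-cn\varepsilon}.\tag{6}$$
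*Under any control started from $x$,*
$$\mathbb E_x[V(X_n)^2]^{1/2}\le CV(x)^{\exp(-\mathfrak cn\varepsilon)}.\tag{7}$$

In particular $\rho^\pi=m^\pi(r^\pi)$. We write $m$ for the invariant law of $P$ and $R:=\sum_{n\ge0}(P^n-m)$, so that $\|R\|\le C/\varepsilon$.

### 4.2 Pulses

To first order in $\lambda$, a pulse of length $n$ and label $a$ acts through the operator
$$D^{(n)}_a:=\frac1n\sum_{j<n}P^jD_aP^{n-1-j}.$$

**Proposition 4.2.** *If $n\varepsilon\le2$, then $\|D_a^{(n)}R-D_aR\|\le C\sqrt{n\varepsilon}$.*

This bound does not involve the policy, which may therefore oscillate arbitrarily. It also maps $\mathcal B$ to itself, so the errors of successive pulses multiply.

Fix $\pi$, and let $\mathsf D_l:=\sum_a\pi(a|\cdot)D_a^{(n_l)}$ and $\mathsf K_l:=\mathsf D_lR$. For $l<L$ we have $n_l\varepsilon\le2\cdot4^{-l}$. Hence (6) and Proposition 4.2 give
$$\mathsf K_L=(P^\pi-P)R,\qquad\|\mathsf K_l\|\le C,\qquad\|\mathsf K_l-\mathsf K_{l-1}\|\le C2^{-l}.\tag{8}$$
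We collect all levels in
$$\mathsf K(z):=\sum_{l=0}^L\omega_l(z)\mathsf K_l=z^b\mathsf K_0+\sum_{l=1}^Lz^{b+l}(\mathsf K_l-\mathsf K_{l-1}),\qquad F(z):=m\big((I-\mathsf K(z))^{-1}r^\pi\big).$$
For $b$ large, $\|\mathsf K(z)\|\le1/2$ when $|z|\le1/2$, so $F$ is holomorphic in this disc.

### 4.3 Learning

Level $l$ contributes a variance of about $4^l|z|^{2l}$. The function $F$ can thus be estimated almost at the parametric rate inside the disc of radius $1/2$.

**Proposition 4.3.** *The constants $C_1,C_2,b$ can be chosen so that, for an episode started at $x$ and for $|z|=2^{-1-\gamma}$,*
$$\mathbb E_x[|\Xi(z)|^2]^{1/2}\le C2^{\gamma J},\qquad|\mathbb E_x\Xi(z)-F(z)|\le C\,16^{-J}V(x).$$

### 4.4 Extrapolation

By (8), $\mathsf K(z)$ stays bounded, uniformly in $\varepsilon$, on every disc of radius less than $2$. It is also compact, so the only singularities of $F$ in such a disc are poles.

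**Proposition 4.4.** *There are real power series $p,q$ such that*
$$|p_j|,|q_j|\le C\varrho^{-j},\qquad qF=p,\qquad q(1)=1,\qquad p(1)=\rho^\pi.$$

**Proposition 4.5.** *If $J\ge C$ and $\max_{j\le J}|\hat F_j-F_j|\le\varrho^{-J}$, then the estimate (5) is within $CJ\varrho^{-J}$ of $\rho^\pi$.*

The target $z=1$ is the geometric mean of the radii $1/2$ and $2$. Extrapolation therefore takes the square root of the statistical error.

### 4.5 Collecting the Bounds

*Proof of Theorem 3.1.* Fix $\pi$ and a block started at $x$. Split $\hat F-F$ into an average of martingale differences and an average of conditional biases. For $|z|=2^{-1-\gamma}$, Proposition 4.3 and (7) give
$$\mathbb E_x|\hat F(z)-F(z)|\le C2^{\gamma J}2^{-(4+3\gamma)J/2}+C16^{-J}V(x)\le\upsilon\,4^{-J}V(x),\qquad\upsilon:=C2^{-\gamma J/2}.$$
Call the block *bad* if the mean of $|\hat F-F|$ on this circle exceeds $4^{-J}$. This has probability at most $\upsilon V(x)$. Otherwise, Cauchy's formula gives
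$$|\hat F_j-F_j|\le4^{-J}2^{(1+\gamma)J}=\varrho^{-J}\qquad(j\le J).$$
By Proposition 4.5, the error of the block is then at most $C2^{-(1-2\gamma)J}$.

Let $\iota$ be the indicator of a bad block and $x'$ the state at which the block ends. For $J\ge C$, the block is long enough for (7) to give $\mathbb E_xV(x')^2\le CV(x)$. By Cauchy–Schwarz,
$$\mathbb E_x[\upsilon^{-\iota/2}V(x')]\le(1+V(x))^{1/2}\,CV(x)^{1/2}\le CV(x).$$
Iterating over the blocks and applying Markov's inequality, we get, for $J\ge C$,
$$\mathbb P(\text{at least }B/2\text{ blocks are bad})\le V(x_0)(C\upsilon^{1/4})^B\le e^{-B}.\tag{9}$$

Take $B=\lceil\log(2M/\delta)\rceil$, and the least $J\ge C$ with $C2^{-(1-2\gamma)J}\le\eta$. A union bound over $\Pi$ gives the stated precision. The time spent is at most $CB2^{(4+4\gamma)J}$, and $(4+4\gamma)/(1-2\gamma)\le4+24\gamma$. ∎

*Proof of Corollary 3.3.* The lower bound is Theorem 3.2(i), after adding independent coordinates and duplicating actions if necessary.

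For the upper bound, Theorem 3.1 covers $M\ge\eta^{-2}$. For smaller $M$, play each policy for $\lceil\log(3M)\rceil$ blocks of duration $s=C\eta^{-2}$. By (6) and (7), the average reward of a block started at $x$ has mean squared error at most $CV(x)/s$. The argument for (9) then applies to the median over blocks.

For the regret, apply Theorem 3.1 with $\delta=1/T$ and $\eta=(\log(2MT)/T)^{1/(5+24\gamma)}$, then play a maximiser of $\hat\rho^\pi$. Exploration costs $C\eta T$. By (6) and (7), commitment costs at most $2\eta T+C$. If $\eta\ge1$, use $\mathcal R_T\le2T$ instead. ∎

**Remark 4.6.** The exponent $4$ is caused by the frequency. For fixed $\varepsilon$, $\mathsf K(z)$ is a polynomial of fixed degree, so Appendix E applies with any radius $\varrho>1$ and constants depending on $(\varepsilon,\varrho)$. A precision $CJ\varrho^{-J}$ then requires an error $(2^{1+\gamma}\varrho)^{-J}$ on the small circle. Taking $\varrho$ large gives a time $\eta^{-2-o(1)}\log M$ at each fixed frequency.

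## 5 Conclusion

Without the state and without a model, exponentially many policies can still be compared along one trajectory, at a cost which stays bounded in the continuous-time limit. The optimal exponent is $4$. Three points remain unsettled.

**Regret.** Our bounds match for selection but not for regret. For large classes, the regret exponent lies between $3/4$ and $4/5$. Reaching $3/4$ by our method would require pulses which are themselves nearly optimal.

**Intermediate cases.** We do not determine $T^*$ for large classes when $\eta^2\ll\varepsilon\ll1$. Also, Theorem 3.1 applies when the state is observed, but Theorem 3.2 needs a hidden coordinate.

**Constants.** The constants come from a compactness argument and grow very quickly with $d$ and $1/\gamma$. The computation is linear in $M$.

# Appendices

## A Preliminaries

Appendices B to E prove the propositions of Section 4 in order. Appendix F proves Theorem 3.2.

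We write $V_s:=V^{\exp(-\mathfrak cs)}$. For a locally Lipschitz $g$, $\|\nabla g(x)\|$ denotes its pointwise Lipschitz constant at $x$. The letter $G$ stands for any random variable $G\ge1$ with $\mathbb Ee^{tG}\le C(t)$ for all $t>0$. We often use that $V$ changes by a bounded factor over bounded distances, that $D_a$ annihilates constants, and that $\sum_aD_a=0$. Note that $n_0\varepsilon\in[1,2)$.

## B State Process Stability

**Lemma B.1.** *Under any control started from $x$, with $s=n\varepsilon$, we have $\mathscr V(X_n)\le e^{-\mathfrak cs}\mathscr V(x)+CG$. If $s\le2$, we also have $\|X_n-x\|\le C(s\|x\|+\sqrt s\,G)$.*

*Proof.* Suppose first that $0<s\le2$. Let $G:=1+n^{-1/2}\max_{j\le n}\|\xi_1+\dots+\xi_j\|$, whose exponential moments are bounded by Doob's inequality.

Fix an action $a$, and let $y_0=x$ and $y_{j+1}=\psi_a(y_j)$. Assumption 2 with $x'=0$ gives $\mathscr V(y_{j+1})\le(1-\varepsilon\mathfrak c)\mathscr V(y_j)+C\varepsilon$. Hence
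$$\mathscr V(y_n)\le e^{-\mathfrak cs}\mathscr V(x)+C,\qquad\|y_n-x\|\le Cs(1+\|x\|).$$
Since actions have a bounded effect on the drift,
$$\|X_j-y_j\|\le L_0\varepsilon\sum_{i<j}\|X_i-y_i\|+L_0s+L_0\sqrt s\,G .$$
Grönwall's lemma gives $\|X_n-y_n\|\le C\sqrt s\,G$, and both claims follow.

For $s>2$, iterate the first claim over stretches of $n_0$ steps, counted backwards from $n$. This gives it with $G=\sum_{i\ge0}e^{-\mathfrak ci}G_i$, whose exponential moments are bounded by Jensen's inequality. ∎

The next lemma is a discrete version of coupling by change of measure [20].

**Lemma B.2.** *Let $0<s=n\varepsilon\le2$ and $Q=P^{a_0}\cdots P^{a_{n-1}}$. Let $X$ follow any control $\alpha$ from $x$. For each $x'$ there is $\Lambda>0$ with $\mathbb E\Lambda=1$ such that*
$$Qf(x')=\mathbb E[\Lambda f(X_n)]\ \text{ for all }f\in\mathcal B,\qquad\log\mathbb E\Lambda^2\le C\|x-x'\|^2/s+Cs .$$
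*The term $Cs$ can be dropped if $\alpha_j=a_j$ for all $j$.*

*Proof.* The process $X'_j:=X_j+(1-j/n)(x'-x)$ starts at $x'$ and ends at $X_n$. It follows (1) with actions $a_j$ and marks $\xi_{j+1}+v_j$, where
$$v_j:=\sqrt\varepsilon\,\bar\Sigma^{-1}\big(\bar\mu(X_j,\alpha_j)-\bar\mu(X_j',a_j)-(x'-x)/s\big).$$
These marks are i.i.d. standard Gaussian under the density $\Lambda:=\exp(-\sum_j\langle v_j,\xi_{j+1}\rangle-\frac12\sum_j\|v_j\|^2)$. Finally, $\log\mathbb E\Lambda^2\le\operatorname{ess\,sup}\sum_j\|v_j\|^2$, which Assumption 1 bounds as claimed. ∎

*Proof of Proposition 4.1.* Lemma B.1 gives (7), and hence $\|(P^\pi)^n\|\le C$. Apply Cauchy–Schwarz to $\mathbb E[(\Lambda-1)f(X_n)]$ in Lemma B.2. With $n=1$ and $x'=x$, this gives $\|D_a\|\le C\sqrt\varepsilon$. With $\alpha_j=a_j$ and $x'\to x$, it gives
$$|Qf|+\sqrt s\,\|\nabla Qf\|\le CV_s\|f\|_V .\tag{10}$$
By averaging, (10) also holds for $Q=P^n$.

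Now let $Q=(P^\pi)^{n_0}$. By (7), $QV\le V/2+C_0$ for some constant $C_0$. If $V(x)\le8C_0$, Lemma B.2 and Cauchy–Schwarz give, for a fixed action $a$ and every Borel set $E$,
$$Q(x,E)\ge c\,(P^a)^{n_0}(0,E)^2 .$$
Thus $Q(x,E)+Q(x',E^{\rm c})\ge c/2$ for any two such points. In other words, their transition laws are at total variation distance at most $1-c'$, with $c'>0$.

These are the hypotheses of Harris' theorem, in the form proved by the argument of [21]. Namely, a maximal coupling contracts the distance $\mathbf 1\{x\ne x'\}\big(1+\frac{c'}{4C_0}(V(x)+V(x'))\big)$ by a factor less than $1$ which depends only on $(c',C_0)$. Hence $Q$ has a unique invariant law $m^\pi$, with $m^\pi(V)\le C$ and $\|Q^k-m^\pi\|\le Ce^{-ck}$. By uniqueness, $m^\pi$ is invariant for $P^\pi$. The first bound in (6) follows.

The case $n=0$ of the second bound was proved above. Since $\|\psi_a-\psi_{a'}\|\le L_0\varepsilon$, we have $\|D_ag\|_V\le C\varepsilon\sup(\|\nabla g\|/V)$. Together with (10), this settles $1\le n\le n_0$. For $n>n_0$, write $D_aP^n=D_aP^{n_0}(P^{n-n_0}-m)$. ∎

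## C Approximation by Pulses

*Proof of Proposition 4.2.* Let $\tau=n\varepsilon$. From $R=I-m+PR$ we get
$$D_a^{(n)}R-D_aR=D_a^{(n)}-\sum_{i<n}D_aP^i+\frac1n\sum_{j=1}^{n-1}(P^jP^a-P^aP^j)P^{n-j}R .$$
By (6), the first two terms have norm at most $C\sqrt\tau$. It remains to bound each commutator term.

Let $\|f\|_V\le1$ and $h:=P^{n-j}Rf$. Set $\tilde V:=V(1+\mathscr V)^{-1/2}$. Since $n-j\ge1$, (10) and (6) give
$$\|\nabla h\|\le\sum_{i\ge1}\|\nabla P^if\|\le\frac C\varepsilon\Big(\int_0^2s^{-1/2}Ve^{-cs\mathscr V}\,ds+V_1\Big)\le\frac C\varepsilon\tilde V.\tag{11}$$

Draw i.i.d. uniform actions $a_0,\dots,a_{j-1}$. Run two chains $X$ and $X'$ from $x$, with the same marks and the respective action sequences
$$(a,a_1,\dots,a_{j-1},a_0)\qquad\text{and}\qquad(a_0,a_1,\dots,a_{j-1},a).$$
Their final laws are $P^aP^j(x,\cdot)$ and $P^jP^a(x,\cdot)$, and $\|X_i-X_i'\|\le C\varepsilon$ throughout.

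Let $\Delta:=\bar\mu(\cdot,a)-\bar\mu(\cdot,a_0)$, which is bounded and Lipschitz. Summing the differences of the drifts gives
$$X_{j+1}-X'_{j+1}=\varepsilon\big(\Delta(x)-\Delta(X_j)\big)+\mathcal O(\varepsilon\tau).$$
By Lemma B.1 and $\min(1,u)\le\sqrt u$,
$$\|X_{j+1}-X'_{j+1}\|\le C\varepsilon\big(\tau+\min(1,\|X_j-x\|)\big)\le C\varepsilon\sqrt\tau\,G\,(1+\mathscr V(x))^{1/2}.$$

The map $u\mapsto e^u(1+u)^{-1/2}$ is increasing on $[0,\infty)$, with logarithmic derivative at most $1$. Lemma B.1 therefore gives $\tilde V\le e^{CG}\tilde V(x)$ on the segment joining the two final states. With (11), we obtain
$$\mathbb E|h(X_{j+1})-h(X'_{j+1})|\le C\sqrt\tau\,V(x).\qquad∎$$

## D Bias and Variance of an Episode

*Proof of Proposition 4.3.* Fix $|z|=2^{-1-\gamma}$ and let $S:=N\varepsilon$. Until Step 4, constants do not depend on $b$, $C_1$ or $C_2$. Define
$$\phi_k(\lambda):=\mathbb E_x[H^k_N\,r^\pi(X_N)\mid\lambda],\qquad\text{so that}\qquad\mathbb E_x\Xi=\sum_{k\le\bar k}\mathbb E[g_k(\lambda)\phi_k(\lambda)].$$
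Given the design, $X$ is a Markov chain whose kernel at step $n$ is
$$P+\lambda\sum_{I\ni n}w_{l(I)}D_{a_I}.\tag{12}$$
Write $I<I'$ if $\max I<\min I'$. Then $H_N^k=\sum_{I_1<\dots<I_k}\chi_{I_1}\cdots\chi_{I_k}$. The events that given disjoint intervals are pulses of given levels are independent.

**Step 1: second moment.** Condition on $\lambda$ and on the flags. The terms of the sum in (3) are then orthogonal. Indeed, let $I\ne I'$ with $\min I\le\min I'$. The label $a_{I'}$ is independent of the other labels and of the observations up to step $\min I'$, and averaging over it cancels $\chi_{I'}$.

We apply this inductively in $k$ and then average over the flags. Using $1/n_l\le4^l\varepsilon$, we get
$$\mathbb E_x[|H_N^k|^2\mid\lambda]\le\frac1{k!}\Big(N\sum_l\frac{A^2|\omega_l(z)|^2}{n_l\kappa_lw_l^2}\Big)^k\le\frac{(\vartheta^2S)^k}{k!}=:h_k^2,\tag{13}$$
where $\vartheta^2:=C4^{-b}\sum_{l\ge0}4^{-\gamma l}(l+2)^4$ tends to $0$ as $b\to\infty$.

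**Step 2: the coefficient of $\lambda^k$ in $\phi_k$.** Fix pulses $I_1<\dots<I_k$ and expand the product of the kernels (12) in powers of $\lambda$. Averaging over the labels cancels every term which lacks a factor coming from one of the $I_j$. In degree $k$, each $I_j$ therefore supplies exactly one factor, and all other steps use $P$.

Summing over the position of this factor in a pulse of level $l$ gives $w_ln_lD^{(n_l)}_{a_I}$. Multiplying by $\chi_I$ and averaging over the label and the observation gives $\omega_ln_l\mathsf D_l/\kappa_l$. The probability $\kappa_l/n_l$ of the pulse then leaves $\omega_l\mathsf D_l$. The coefficient of $\lambda^k$ is thus
$$\sum_{u\le N}P^{N-u}\mathsf A_u\,r^\pi(x),\qquad\mathsf A_u:=\sum\ (\omega_{l_1}\mathsf D_{l_1}P^{i_1})\cdots(\omega_{l_k}\mathsf D_{l_k}P^{i_k}),$$
where the last sum runs over levels $l_j$ and gaps $i_j\ge0$ with $\sum_j(n_{l_j}+i_j)=u$.

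We have $\|\mathsf D_lP^i\|\le C\max_a\|D_aP^i\|$ and $\sum_l|\omega_l(z)|\le3\cdot2^{-b}$. For $c$ small and $b$ large, (6) then gives
$$\sum_ue^{cu\varepsilon}\|\mathsf A_u\|\le(C2^{-b})^k\le2^{-k}.$$
Moreover $\sum_{u\ge0}\mathsf A_u=\mathsf K(z)^k$. Replace $P^{N-u}$ by $m$, and add the terms with $u>N$. This shows that the coefficient differs from $m(\mathsf K(z)^kr^\pi)$ by at most
$$CV(x)\sum_{u\ge0}e^{-c(N-u)\varepsilon}\|\mathsf A_u\|\le C2^{-k}e^{-cS}V(x).$$

**Step 3: extracting this coefficient.** By (12),
$$\phi_k(\lambda)=\mathbb E^{\lambda=0}_x\Big[H_N^k\,r^\pi(X_N)\prod_{n<N}(1+\lambda\Delta_n)\Big],\qquad\Delta_n:=\sum_{I\ni n}w_{l(I)}\frac{dD_{a_I}(X_n,\cdot)}{dP(X_n,\cdot)}(X_{n+1}).$$
Given the pulses and their labels, the $\Delta_n$ are martingale differences. By convexity of the $\chi^2$-divergence, their conditional variances are at most
$$\max_{a,a'}\chi^2\big(P^a(X_n,\cdot)\,\|\,P^{a'}(X_n,\cdot)\big)\le C\varepsilon .$$
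With (13), the polynomial $\phi_k$ therefore satisfies $|\phi_k|\le h_ke^{CS}$ on the complex disc $|\lambda|\le2$. By Cauchy's estimate, its terms of degree above $\bar k$ sum to at most $2^{-\bar k}h_ke^{CS}$ on $[-1,1]$.

By orthogonality of the $T_i$ under the arcsine law, $\mathbb E[g_k\phi]$ is the coefficient of $\lambda^k$ in $\phi$ whenever $\deg\phi\le\bar k$. Also $|t_{i,k}|\le i^k/k!$, which follows from $T_i^{(k+2)}(0)=(k^2-i^2)T_i^{(k)}(0)$. Hence $\sup_{[-1,1]}|g_k|\le3\bar k^{k+1}/k!$. If $S\le\bar k$, we deduce that
$$\Gamma:=\sum_{k\le\bar k}h_k\sup_{[-1,1]}|g_k|\le3\bar k\sum_k\Big(\frac{(\vartheta^{2/3}\bar k)^k}{k!}\Big)^{3/2}\le3\bar k\exp\big(\tfrac32\vartheta^{2/3}\bar k\big).$$

**Step 4: tuning.** Recall that $F(z)=\sum_km(\mathsf K(z)^kr^\pi)$ and $\|\mathsf K(z)\|\le1/2$. The previous steps yield
$$\mathbb E_x[|\Xi|^2]^{1/2}\le A\Gamma,\qquad|\mathbb E_x\Xi-F|\le\Gamma2^{-\bar k}e^{CS}+Ce^{-cS}V(x)+C2^{-\bar k}.$$
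Choose $C_1$ so that $e^{-cS}\le16^{-J}$. Then choose $C_2$ so that $\bar k\ge S$ and $2^{-\bar k}e^{CS}\le32^{-J}$. Finally choose $b$ large enough for the requirements above, and for $\exp(\frac32\vartheta^{2/3}(C_2+1))\le2^{\gamma/2}$. Then $\Gamma\le C2^{\gamma J}$, and both claims follow. ∎

## E Meromorphic Continuation and Extrapolation

**Lemma E.1.** *For each $\epsilon>0$, every $\mathsf K_l$ is within $\epsilon$ of an operator of rank at most $C(\epsilon)$.*

*Proof.* For $t\in(0,1)$, let
$$\mathcal S_t:=\{g:\ |g|+\|\nabla g\|\le Ct^{-1/2}V_{t/2}\}.$$
Let $\mathcal I$ be piecewise constant interpolation on a fine grid of a large ball, extended by zero. Since $V_{t/2}/V\to0$ at infinity, $\sup_{g\in\mathcal S_t}\|g-\mathcal Ig\|_V$ can be made as small as we wish. The rank of $\mathcal I$ needed depends only on $t$, the accuracy and the standing constants.

Let $j:=\lfloor t/\varepsilon\rfloor$. By (6),
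$$\|\mathsf K_l(I-P^j)\|\le\sum_{i<j}\|\mathsf D_lP^i\|\le C\sqrt t .$$
Choose $t$ so that this is at most $\epsilon/2$.

If $j\ge1$, then $j\varepsilon\ge t/2$, and $P^j$ maps the unit ball of $\mathcal B$ into $\mathcal S_t$ by (10). We may thus approximate $\mathsf K_l$ by $\mathsf K_l\mathcal IP^j$.

If $j=0$, then $\varepsilon>t$. In this case $D_a$ maps the unit ball into $\mathcal S_t$, while $\|R\|\le C/t$ and $n_l\le2/t$. It suffices to replace each $D_a$ by $\mathcal ID_a$ in the definition of $\mathsf K_l$. ∎

**Lemma E.2.** *If $f\in\mathcal B$ and $g=(I-\mathsf K(1))f$, then $m(f)=m^\pi(g)$ and $\|f\|_V\le C\|g\|_V$.*

*Proof.* Let $h:=Rf$. Then $(I-P)h=f-m(f)$ and $\mathsf K(1)f=(P^\pi-P)h$, so that
$$(I-P^\pi)h=g-m(f).$$
Integrating against $m^\pi$ gives the first claim. By (6), it follows that $\|h-m^\pi(h)\|_V\le C\varepsilon^{-1}\|g\|_V$.

For $t\in(0,1)$ and $j=\lfloor t/\varepsilon\rfloor$, we have
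$$f=g+(P^\pi-P)P^j\big(h-m^\pi(h)\big)+\sum_{i<j}(P^\pi-P)P^if .$$
By (6) again, $\|f\|_V\le Ct^{-1/2}\|g\|_V+C\sqrt t\,\|f\|_V$. Taking $t$ small absorbs the last term. ∎

*Proof of Proposition 4.4.* Since $\varrho<2$, (8) provides a level $l_1\le C$ such that the terms $l>l_1$ in the telescoped form of $\mathsf K(z)$ have total norm at most $1/4$ on $|z|\le\varrho$. Apply Lemma E.1 to the other terms. On this disc we obtain
$$\mathsf K(z)=\mathsf E(z)+\mathsf S(z),\qquad\|\mathsf S(z)\|\le\tfrac12,\qquad\|\mathsf E(z)\|\le C.$$
Both terms are polynomial in $z$, and the range of $\mathsf E(z)$ lies in a fixed space $\mathcal E$ of dimension at most $C$.

Let $\mathsf T:=\mathsf E(I-\mathsf S)^{-1}$, and let $\mathsf M$ be the restriction of $I-\mathsf T$ to $\mathcal E$. Since $I-\mathsf K=(I-\mathsf T)(I-\mathsf S)$, we have, whenever $\mathsf M$ is invertible,
$$(I-\mathsf K)^{-1}=(I-\mathsf S)^{-1}(I+\mathsf M^{-1}\mathsf T).$$
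Set
$$q:=\det\mathsf M,\qquad p:=m\big((I-\mathsf S)^{-1}(qI+\operatorname{adj}(\mathsf M)\,\mathsf T)\,r^\pi\big).$$
These functions are holomorphic, and $qF=p$ near $0$. They are bounded by $C$ on $|z|\le\varrho$. Indeed, the eigenvalues of $\mathsf M$ are bounded, and by the Cayley–Hamilton theorem its adjugate is a polynomial in $\mathsf M$ with bounded coefficients. Cauchy's estimate gives $|p_j|,|q_j|\le C\varrho^{-j}$.

At $z=1$, Lemma E.2 gives $\|\mathsf Mg\|_V\ge c\|g\|_V$ on $\mathcal E$. Every eigenvalue of $\mathsf M(1)$ thus has modulus at least $c$, so $|q(1)|$ is bounded below by a constant. The same lemma, with $g=r^\pi$, gives $p(1)/q(1)=m^\pi(r^\pi)=\rho^\pi$.

Divide $p$ and $q$ by $q(1)$. Since $F$ has real coefficients, we may then replace the coefficients of $p$ and $q$ by their real parts. ∎

*Proof of Proposition 4.5.* For $j\le J$,
$$|(q\hat F)_j|\le|p_j|+|(q(\hat F-F))_j|\le C\varrho^{-j}.$$
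For $J\ge C$, the truncation of $q$ at degree $J$ takes a value in $[1/2,3/2]$ at $1$. Once normalised, it is feasible in (5) with objective at most $C$. Hence $\hat q$ and $\hat p:=\sum_{j\le J}(\hat q\hat F)_jz^j$ both have coefficients bounded by $C\varrho^{-j}$.

Let $g:=q\hat p-\hat qp$, so that $g(1)=\hat p(1)-\rho^\pi$ is the error. Up to degree $J$, $g$ coincides with $q\hat q(\hat F-F)$, so $|g_j|\le C\varrho^{-J}$ for $j\le J$. For $j>J$ we have $|g_j|\le CJ\varrho^{-j}$. Summing over $j$ concludes the proof. ∎

## F Lower Bounds

The idea is to let the action push a hidden coordinate in a direction which oscillates quickly with an observed context. An agent which does not know the pattern cannot correlate its actions with many candidate patterns at once.

Let $K\ge2$ be an integer, $0<\ell\le1/(24K)$, and $\Theta:=\{4(K+1),4(K+2),\dots,8K\}^2$, so that $|\Theta|=K^2$. Write $x=(u,y,z)\in\mathbb R^2\times\mathbb R\times\mathbb R$ and $X_n=(U_n,Y_n,Z_n)$. Take $\mathbb A=\{-1,1\}$, $\bar\Sigma=I_4$, $x_0=0$ and, for $\theta\in\Theta$,
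$$\bar\mu_\theta(x,a):=-x+\big(0,\ \ell a\cos\langle\theta,u\rangle,\ y/2\big),\qquad\bar r(x,a):=\tanh z,\qquad O_n:=(U_n,Z_n).$$
The map $x\mapsto\bar\mu_\theta(x,a)+x$ is $1/2$-Lipschitz, so the assumptions hold with $\mathscr V=\|\cdot\|$. The class $\Pi$ consists of the policies $\pi_\theta:=\operatorname{sign}\cos\langle\theta,u\rangle$, with $\operatorname{sign}0=1$.

Let $\beta_i:=\varepsilon(1-\varepsilon)^i$. In system $\theta$, linearity gives $Y=Y^0+\bar Y^\theta$ and $Z=Z^0+\bar Z^\theta$. Here $(Y^0,Z^0)$ is the centred Gaussian process obtained for $\ell=0$, and
$$\bar Y^\theta_n:=\ell\sum_{j<n}\beta_{n-1-j}\,\alpha_j\cos\langle\theta,U_j\rangle,\qquad\bar Z_n^\theta:=\frac12\sum_{j<n}\beta_{n-1-j}\bar Y_j^\theta .$$
In particular $|\bar Z_n^\theta|\le\ell/2$. The policy $\pi_\theta$ maximises $Z_n$ pathwise, so it is optimal among all controls.

**Lemma F.1.** *There is $c_0>0$ such that, if $\ell\le c_0$, then in system $\theta$ we have $\rho^{\pi_\theta}>c_0\ell$, and $\rho^{\pi_\theta}-\rho^{\pi_{\theta'}}>c_0\ell$ for all $\theta'\ne\theta$.*

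*Proof.* Consider the stationary regime under $\pi_{\theta'}$. There, $Z^0$ has variance at most $4/3$ and is independent of $\bar Z^\theta$. The function $h(v):=\mathbb E\tanh(Z^0+v)$ is odd, with $h'(0)\ge c$ and $|h'''|\le2$. Hence
$$\rho^{\pi_{\theta'}}=\tfrac12h'(0)\,\ell\,e_{\theta'}+\mathcal O(\ell^3),\qquad e_{\theta'}:=\mathbb E[\cos\langle\theta,U\rangle\operatorname{sign}\cos\langle\theta',U\rangle].$$
Since $U\sim\mathcal N(0,I_2/(2-\varepsilon))$, we have $0<\mathbb E\cos\langle v,U\rangle\le e^{-\|v\|^2/4}$. Thus $e_\theta\ge\mathbb E\cos^2\langle\theta,U\rangle\ge1/2$.

For $\theta'\ne\theta$, expand $\operatorname{sign}\cos$ in its Fourier series. Only odd harmonics $j$ appear, with coefficients at most $4/\pi$ in modulus. The points $\theta\pm j\theta'$ are distinct non-zero elements of $4\mathbb Z^2$. Therefore
$$|e_{\theta'}|\le\frac2\pi\sum_{v\in4\mathbb Z^2\setminus\{0\}}e^{-\|v\|^2/4}<\frac1{10}.\qquad∎$$

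**Lemma F.2.** *For any actions, however they depend on $U$, and for all $n$,*
$$\frac1{K^2}\sum_{\theta\in\Theta}\mathbb E[(\bar Y^\theta_n)^2]\le C\ell^2\kappa,\qquad\kappa:=\varepsilon+\frac{\log K}{K^2}.$$

*Proof.* Let
$$\mathcal G(u):=\sum_{v\in\mathbb Z^2}e^{-\|v\|^2/(128K^2)}e^{\mathrm i\langle v,u\rangle}.$$
It is non-negative by Poisson summation, and its coefficients are at least $1/e$ on $\Theta$. Expanding the squares, and then using $|\alpha_j|\le1$, gives
$$\sum_\theta(\bar Y^\theta_n)^2\le e\,\ell^2\sum_{j,j'<n}\beta_{n-1-j}\,\beta_{n-1-j'}\,\mathcal G(U_j-U_{j'}).$$

Let $s=|j-j'|\varepsilon$. The vector $U_j-U_{j'}$ is centred Gaussian, with covariance at least $c\min(1,s)I_2$. Hence
$$\mathbb E\,\mathcal G(U_j-U_{j'})\le\sum_{v\in\mathbb Z^2}e^{-c\|v\|^2(K^{-2}+\min(1,s))}\le C\min(K^2,1+1/s).$$
Since $\beta_i\le\varepsilon$ and $\sum_i\beta_i=1$, the expectation of the double sum is at most
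$$C\Big(1+\varepsilon K^2+\int_0^1\min(K^2,1/s)\,ds\Big)\le CK^2\kappa.\qquad∎$$

*Proof of Theorem 3.2.* We average over the alternatives as in [22]. Let $\mathbb P_\theta$ be the law of $(U,Y^0,Z,\alpha)$ up to time $T$ in system $\theta$. Let $\mathbb P_0$ be this law when actions have no effect on the drift. The two differ only in the conditional mean of $Z_{n+1}$, by $\varepsilon\bar Y^\theta_n/2$, and the conditional variance is $\varepsilon$. So
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)=\frac\varepsilon8\sum_{n<T/\varepsilon}\mathbb E_0[(\bar Y_n^\theta)^2].$$
Pinsker's inequality and Lemma F.2 give
$$\frac1{K^2}\sum_\theta\|\mathbb P_\theta-\mathbb P_0\|_{\rm TV}\le C\ell\sqrt{\kappa T}.\tag{14}$$

(i) Take $\ell=\eta/c_0$ and $K=\lfloor\min(\sqrt M,1/(24\ell))\rfloor$, which is at least $2$ for small $\eta$. By Lemma F.1, the only acceptable output in system $\theta$ is $\pi_\theta$. By (14), the average probability of success is at most $1/4+C\ell\sqrt{\kappa T}$. Reaching $2/3$ requires $T\ge c/(\kappa\ell^2)$, which gives the claim.

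(ii) Let $W_\theta:=\varepsilon\sum_{n<T/\varepsilon}|\bar Z_n^\theta|$, a function of $(U,\alpha)$ with values in $[0,\ell T/2]$. Since $\tanh$ is odd and $1$-Lipschitz, and $Z^0_n$ is symmetric,
$$\mathbb E_\theta\mathcal R_T\ge c_0\ell T-\mathbb E_\theta W_\theta .$$
By Lemma F.2 and (14),
$$\frac1{K^2}\sum_\theta\mathbb E_\theta W_\theta\le C\ell T\big(\sqrt\kappa+\ell\sqrt{\kappa T}\big).$$
Take $K=\lfloor\min(M,\sqrt T,\varepsilon^{-1})^{1/2}\rfloor$, so that $\kappa\le CK^{-2}\log K$, and $\ell=c'K/\sqrt{T\log T}$. For $c'$ small and $K$ large, $\ell$ is admissible and the last bound is at most $c_0\ell T/2$. Hence some $\theta$ has $\mathbb E_\theta\mathcal R_T\ge c_0\ell T/2$.

(iii) For i.i.d. uniform actions, $\mathbb E_0[(\bar Y^\theta_n)^2]\le\ell^2\sum_i\beta_i^2\le\ell^2\varepsilon$. The argument of (i) then applies with $K=2$, and with $\varepsilon$ in place of $\kappa$. ∎
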